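# A Short Proof of the Perturbation Bounds for Compressed Data Separation with Redundant Tight Frames

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhang, Wang, Wang, Huang and Wang gave two error bounds for $\ell_q$-split analysis ($0<q\le1$) with a perturbed measurement matrix of full row rank and two slightly perturbed tight frames. One assumes a null space property, and the other a joint condition on the $D$-restricted isometry constant and the mutual coherence. We give short, self-contained proofs of both, with constants at least as good. All disturbances are collected into two vectors of frame coefficients, after which the first bound takes one application of the null space property. For the second, the two hypotheses merge into an ordinary restricted isometry property of an augmented matrix, and the bound follows from two linear inequalities. One printed constant of the second bound lacks a factor that is present in its original derivation. We restore this factor and show that it cannot be omitted.

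**Index Terms**—Compressed data separation, perturbation, null space property, restricted isometry property.

## 1 Introduction

Compressed sensing recovers a structured signal from a small number of linear measurements. In compressed data separation the signal has two constituents, and the observation is
$$y=A(f_1+f_2)+z,\qquad \|z\|_2\le\varepsilon .$$
Each $f_i\in\mathbb R^n$ has nearly sparse coefficients $D_i^*f_i$ in its own tight frame $D_i$, and both are to be recovered.

For one frame, Candès, Eldar, Needell and Randall [2] proved stable recovery under the $D$-restricted isometry property ($D$-RIP). Aldroubi, Chen and Powell [3] allowed the matrix and the frame to be perturbed. For two frames, Lin, Li and Shen [4] combined the $D$-RIP with mutual coherence, and Lin and Li [5] studied $\ell_q$-split analysis. Zhang, Wang, Wang, Huang and Wang [1] then treated separation when only approximations $\tilde A,\tilde D_1,\tilde D_2$ of $A,D_1,D_2$ are known. Their set-up is assumed throughout this paper:

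- $A,\tilde A\in\mathbb R^{m\times n}$, and $\tilde A$ has rank $m$.
- $D_i,\tilde D_i\in\mathbb R^{n\times d_i}$ and $D_iD_i^*=I_n$ for $i=1,2$.
- $d=d_1+d_2$, $1\le s\le d$ and $0<q\le1$.
- $D=[D_1|D_2]$, $\Phi=\operatorname{diag}(D_1,D_2)$ and $\tilde\Phi=\operatorname{diag}(\tilde D_1,\tilde D_2)$, so $\Phi\Phi^*=I_{2n}$.
- $f=(f_1,f_2)\in\mathbb R^{2n}$, so $y=AD\Phi^*f+z$ with $\|z\|_2\le\varepsilon$.
- $\mathring A=\tilde AD\Phi^*=[\tilde A|\tilde A]$, and $\nu$ is its smallest positive singular value.

The reconstruction $\hat f$ is any global minimizer of
$$\min_{\bar f\in\mathbb R^{2n}}\|\tilde\Phi^*\bar f\|_q^q\quad\text{s.t.}\quad\|\mathring A\bar f-y\|_2\le\varepsilon. \tag{1.1}$$

The main result of [1] consists of two bounds on $\|\hat f-f\|_2$, its Theorems 2.1 and 2.2. We reprove both. Our contributions are the following.

- The disturbances are added up as vectors before any index set is introduced (Lemma A.1). This removes the exchanges between $\Phi$ and $\tilde\Phi$ on separate index sets that run through both proofs in [1]. It also removes the need for a robust version of the null space property.
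- The $D$-RIP and the coherence are used once, together (Lemma B.1). The quadratic inequality with three tuning parameters in [1] is replaced by two linear inequalities with none.
- The shorter arguments give constants at least as good as those of [1], and a weaker $D$-RIP condition.

Several ingredients are borrowed. Moving $f$ to a nearby feasible point and projecting the error onto the kernel are devices of [3], also used in [1]. Sorting a tail into blocks goes back to Candès, Romberg and Tao [6]; for the $\ell_q$ form see Chartrand and Staneva [7]. The coherence estimate for a cross term follows [4]. Adjoining the orthogonal complement of a single tight frame is a known technique, which we attribute to Zhang and Li [8] and which is explicit in [9, Eq. (2.1)]. Baker [10] uses a related identity. Lemma B.1 adapts this technique to two frames by taking the complement of $\Phi$ rather than of $D$. No result of these papers is assumed in the proofs.

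Section 2 states the results, Section 3 gives numerical examples, and Section 4 concludes. The proofs are in Appendices A and B.

## 2 Main Result

Let $v_{[s]}$ retain $s$ entries of $v$ of largest magnitude. The sizes of the disturbances are
$$\sigma=\|\Phi^*f-(\Phi^*f)_{[s]}\|_q,\qquad \Delta=\|\Phi^*-\tilde\Phi^*\|_{op},\qquad e=\|A-\tilde A\|_{op}\|D\Phi^*f\|_2 .$$
We also put
$$\kappa=d^{\frac1q-\frac12},\qquad \Lambda=\frac{2^{1/q}\sigma}{\kappa}+2\Delta\|f\|_2+\frac{(1+\Delta)e}{\nu}. \tag{2.1}$$

### 2.1 Reconstruction error estimation with $\Phi$-NSP$_q$

**Definition 2.1** ($\Phi$-NSP$_q$). The matrix $\mathring A$ has the $\Phi$-NSP$_q$ of order $s$ with constant $c\in(0,1)$ if
$$\|(\Phi^*\gamma)_T\|_q^q\le c\,\|(\Phi^*\gamma)_{T^c}\|_q^q\qquad\text{whenever }\gamma\in\ker\mathring A\text{ and }|T|\le s .$$

**Theorem 2.1.** *If $\mathring A$ has the $\Phi$-NSP$_q$ of order $s$ with constant $c$, then every solution of (1.1) satisfies*
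$$(\tau_1^*-\Delta)\,\|\hat f-f\|_2\le\frac{2\varepsilon+e}{\nu}+\Lambda,\qquad\text{where }\ \tau_1^*=\frac3\kappa\Big(\frac{1-c}{6}\Big)^{1/q}. \tag{2.2}$$

*Proof.* See Appendix A. □

**Corollary 2.1** ([1, Theorem 2.1]). *Suppose in addition that $\Delta<\tau_1:=\frac5\kappa\big(\frac{1-c}{10}\big)^{1/q}$. Then*
$$\|\hat f-f\|_2\le C_1\varepsilon+C_2\sigma+C_3\|A-\tilde A\|_{op}+C_4,$$
*where*
$$C_1=\frac{2}{\nu(\tau_1-\Delta)},\qquad C_2=\frac{2^{1/q}}{\kappa(\tau_1-\Delta)},$$
$$C_3=\frac{\big(1+2^{\frac1q-\frac12}(1+\Delta)\big)\|D\Phi^*f\|_2}{\nu(\tau_1-\Delta)},\qquad C_4=\frac{2^{1/q}\Delta\|f\|_2}{\tau_1-\Delta}.$$

*Proof.* In (2.1) and (2.2), use $\tau_1^*/\tau_1=(5/3)^{1/q-1}\ge1$, $1\le2^{1/q-1/2}$ and $2\le2^{1/q}$. □

**Remark 2.1.** The statement in [1] reads $\Delta\le\tau_1$. Its constants are undefined at equality, and its proof assumes strict inequality. The same applies to $\tau_2$ below.

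### 2.2 Reconstruction error estimation with $D$-RIP

**Definition 2.2** ($D$-RIP [2]). Let $\tilde\delta_j$ be the least nonnegative number such that all $j$-sparse $v\in\mathbb R^d$ satisfy
$$(1-\tilde\delta_j)\|Dv\|_2^2\le\|\tilde ADv\|_2^2\le(1+\tilde\delta_j)\|Dv\|_2^2 .$$
The matrix $\tilde A$ has the $D$-RIP of order $j$ if $\tilde\delta_j<1$.

**Definition 2.3** (Mutual coherence [4]). The number $\mu$ is the largest absolute inner product of a column of $D_1$ with a column of $D_2$.

Fix a positive integer $k$ and, as in [1], let $\alpha=\frac12(4s/k)^{1/q-1/2}$.

**Theorem 2.2.** *Suppose that $\tilde\delta_{s+k}<1$, $\mu(s+k)<2$ and $\alpha b<a$, where*
$$a=\sqrt{(1-\tilde\delta_{s+k})\big(1-\tfrac{\mu(s+k)}2\big)},\qquad b=\sqrt{(1+\tilde\delta_k)\big(1+\tfrac{\mu k}2\big)} .$$
*Then every solution of (1.1) satisfies*
$$\|\hat f-f\|_2\le K_1(2\varepsilon+e)+K_2\Big(\frac ds\Big)^{\frac1q-\frac12}\big(\Delta\|\hat f-f\|_2+\Lambda\big), \tag{2.3}$$
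*where*
$$K_1=\frac{\sqrt{1+\alpha^2}}{a-\alpha b},\qquad K_2=\frac{\alpha\sqrt{a^2+b^2}}{a-\alpha b}.$$
*This bounds the error whenever $\Delta<(d/s)^{1/2-1/q}/K_2$.*

*Proof.* See Appendix B. □

The second bound of [1] depends on parameters $t_1,t_2,t_3>0$. With the abbreviations
$$\lambda=\alpha\sqrt{2(1+\tilde\delta_k)},\quad X=\frac1{2t_1(1-\tilde\delta_{s+k})},\quad Y=X\lambda^2+\alpha^2,\quad Z=\frac{t_1}2+\frac{\mu(s+k)}{4t_1},$$
the quantities in [1, (B.9)] are
$$V_1=1-Z-t_2X\lambda-(1+t_3)Y,\quad V_2=X\Big(1+\lambda+\frac\lambda{t_2}\Big),\quad V_3=X\lambda+\Big(1+\frac1{t_3}\Big)Y .$$

**Corollary 2.2** ([1, Theorem 2.2], with $C_7$ corrected). *Suppose that $\tilde\delta_{s+k}<1$. Let $t_1,t_2,t_3>0$ be any parameters with $V_1>0$, and suppose that $\Delta<\tau_2:=(d/s)^{1/2-1/q}\sqrt{V_1/(2V_3)}$. Then every solution of (1.1) satisfies*
$$\|\hat f-f\|_2\le C_5\varepsilon+C_6\sigma+C_7\|A-\tilde A\|_{op}+C_8,$$
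*where*
$$C_5=\frac{(\frac ds)^{\frac12-\frac1q}\sqrt{2V_2/V_3}}{\tau_2-\Delta},\qquad C_6=\frac{(d/2)^{\frac12-\frac1q}}{\tau_2-\Delta},\qquad C_8=\frac{2^{\frac1q-\frac12}\Delta\|f\|_2}{\tau_2-\Delta},$$
$$C_7=\frac{(\frac ds)^{\frac12-\frac1q}\sqrt{V_2/(2V_3)}+2^{\frac1q-1}(1+\Delta)/\nu}{\tau_2-\Delta}\,\|D\Phi^*f\|_2 .$$

*Proof.* See the end of Appendix B. □

**Remark 2.2.** The hypothesis in [1] is written as
$$\tilde\delta_{s+k}<W:=\frac{2(1-\alpha^2)^2-\mu(s+k)-4\alpha^2}{2(1-\alpha^2)^2-\mu(s+k)+4\alpha^2}.$$
Its role is to supply parameters with $V_1>0$, without which $\tau_2$ is not a positive number. Letting $t_2,t_3\to0$ and optimizing $t_1$ gives
$$\sup V_1=1-\alpha^2-\Big(\frac{\mu(s+k)}2+\frac{2\alpha^2(1+\tilde\delta_k)}{1-\tilde\delta_{s+k}}\Big)^{1/2}.$$
Suppose that $\alpha<1$ and the denominator of $W$ is positive. Then $\tilde\delta_k\le\tilde\delta_{s+k}<W$ makes this supremum positive. In the remaining cases the supremum is negative and the constants of [1] are undefined. Thus Corollary 2.2 covers every case in which that theorem has a meaning, for every admissible choice of parameters.

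**Remark 2.3.** The factor $\|D\Phi^*f\|_2$ in $C_7$ appears in the computation in [1, Appendix B, Step 4], but is missing from the printed constant. Example 3.2 shows that the bound is false without it.

## 3 Numerical examples

**Example 3.1.** As $\mu(s+k)\to0$, the hypothesis of Theorem 2.2 follows from $\tilde\delta_{s+k}<(1-\alpha^2)/(1+\alpha^2)$. The limiting thresholds compare as follows.

| Parameters | $\alpha^2$ | $W$ | Theorem 2.2 |
|---|---|---|---|
| $k=4s$, any $q$ | $1/4$ | $1/17\approx0.059$ | $3/5=0.6$ |
| $k=8s$, $q=1$ | $1/8$ | $33/65\approx0.508$ | $7/9\approx0.778$ |
| $k=8s$, $q=1/2$ | $1/32$ | $897/1025\approx0.875$ | $31/33\approx0.939$ |

For the first row [1] lists $7/11$, but its formula for $W$ evaluates to $1/17$.

**Example 3.2.** Let $n=256$, let $D_1=I$, and let $D_2$ be an orthonormal Hadamard matrix, so $\mu=1/16$. Take
$$\tilde\Phi=\Phi,\quad \tilde A=I,\quad A=2\tilde A,\quad q=s=1,\quad k=8,\quad\varepsilon=0 .$$
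Then $\tilde\delta_9=0<W=15/47$, and $(t_1,t_2,t_3)=(1,\frac18,\frac18)$ gives $V_1=3/64$. For $f_1=(t,0,\dots,0)$ and $f_2=0$ we have $\sigma=\Delta=0$, so the bound printed in [1] does not depend on $t$. However, the constraint forces $\mathring A(\hat f-f)=\tilde Af_1$, so the error is unbounded as $t\to\infty$. The same scaling works for any other $\tilde A$ that meets the hypotheses for these frames.

## 4 Conclusion

Both perturbation bounds of [1], with $C_7$ corrected, follow from one inequality for the frame coefficients of the error. Under the null space property it is applied to the component of the error in $\ker\mathring A$. Under the $D$-RIP and coherence condition it is applied to the whole error, and the classical restricted isometry argument finishes the proof.

## Appendix A: Proof of Theorem 2.1

We use three elementary facts.

1. $\|u+v\|_q^q\le\|u\|_q^q+\|v\|_q^q$.
2. For $v\in\mathbb R^j$, $\ \|v\|_2\le\|v\|_1\le\|v\|_q\le j^{1/q-1}\|v\|_1\le j^{1/q-1/2}\|v\|_2$. In particular, $\sum_{i=1}^jv_i^q\le j^{1-q}\big(\sum_{i=1}^jv_i\big)^q$ for $v_i\ge0$.
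3. $\|\Phi^*v\|_2=\|v\|_2$, and hence $\|\tilde\Phi^*\|_{op}\le1+\Delta$.

In both appendices $h=\hat f-f$ and $g=\Phi^*f$. The set $T$ indexes $s$ entries of $g$ of largest magnitude, so $\|g_{T^c}\|_q=\sigma$. The pseudoinverse $\mathring A^\dagger$ has norm $1/\nu$. Since $\mathring Ah=(\mathring A\hat f-y)+z+(A-\tilde A)D\Phi^*f$, we have
$$\|\mathring Ah\|_2\le2\varepsilon+e. \tag{A.1}$$

**Lemma A.1.** *For any $\eta\in\mathbb R^{2n}$, the vector $x=\Phi^*(h-\eta)$ satisfies*
$$\|x_{T^c}\|_q^q-\|x_T\|_q^q\le3^{1-q}\kappa^q\big(\|\eta\|_2+\Delta\|h\|_2+\Lambda\big)^q. \tag{A.2}$$

*Proof.* Let $w=\mathring A^\dagger(A-\tilde A)D\Phi^*f$, so $\|w\|_2\le e/\nu$. Since $\mathring A$ is onto, $\mathring A(f+w)=y-z$, and $f+w$ is feasible. Write
$$\tilde\Phi^*\hat f=g+x+r_1,\qquad\tilde\Phi^*(f+w)=g+r_2,$$
where $r_1=\Phi^*\eta+(\tilde\Phi-\Phi)^*(f+h)$ and $r_2=(\tilde\Phi-\Phi)^*f+\tilde\Phi^*w$. By Fact 3,
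$$\|r_1\|_2+\|r_2\|_2\le\|\eta\|_2+\Delta\|h\|_2+2\Delta\|f\|_2+(1+\Delta)e/\nu. \tag{A.3}$$
Minimality says that $\|g+x+r_1\|_q^q\le\|g+r_2\|_q^q$. Together with Fact 1, this gives
$$\|g_T\|_q^q-\|x_T\|_q^q+\|x_{T^c}\|_q^q-\sigma^q\le\|g+x\|_q^q\le\|g_T\|_q^q+\sigma^q+\|r_1\|_q^q+\|r_2\|_q^q .$$
So the left side of (A.2) is at most $(2^{1/q}\sigma)^q+(\kappa\|r_1\|_2)^q+(\kappa\|r_2\|_2)^q$. Now apply Fact 2 with $j=3$, and then (A.3). □

*Proof of Theorem 2.1.* Take $\eta=\mathring A^\dagger\mathring Ah$ in Lemma A.1, and call the right side of (A.2) $G$. Since $h-\eta\in\ker\mathring A$, we have $\|x_T\|_q^q\le c\|x_{T^c}\|_q^q$. This rearranges to the first inequality in
$$\|x\|_q^q\le\frac{1+c}{1-c}\big(\|x_{T^c}\|_q^q-\|x_T\|_q^q\big)\le\frac{1+c}{1-c}\,G .$$
Also $\|h-\eta\|_2=\|x\|_2\le\|x\|_q$, and $\|\eta\|_2^q\le G$ because $\kappa\ge1$. Therefore
$$\|h\|_2^q\le\|x\|_q^q+\|\eta\|_2^q\le\frac{2G}{1-c}.$$
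Taking $q$th roots gives $\tau_1^*\|h\|_2\le\|\eta\|_2+\Delta\|h\|_2+\Lambda$. Finally, $\|\eta\|_2\le(2\varepsilon+e)/\nu$ by (A.1). □

## Appendix B: Proof of Theorem 2.2

Let $P=I_d-\Phi^*\Phi$ be the orthogonal projection onto $\ker\Phi$, and form the augmented matrix
$$M=\begin{bmatrix}\tilde AD\\ P\end{bmatrix}.$$

**Lemma B.1.** *If $\tilde\delta_j<1$, then every $j$-sparse $v\in\mathbb R^d$ satisfies*
$$(1-\tilde\delta_j)\big(1-\tfrac{\mu j}2\big)\|v\|_2^2\le\|Mv\|_2^2\le(1+\tilde\delta_j)\big(1+\tfrac{\mu j}2\big)\|v\|_2^2 .$$

*Proof.* By the $D$-RIP, $\|Mv\|_2^2$ lies between $1-\tilde\delta_j$ and $1+\tilde\delta_j$ times $\|Dv\|_2^2+\|Pv\|_2^2$. Write $v=(v_1,v_2)$ with $v_i\in\mathbb R^{d_i}$. Since $\|Pv\|_2^2=\|v\|_2^2-\|D_1v_1\|_2^2-\|D_2v_2\|_2^2$,
$$\|Dv\|_2^2+\|Pv\|_2^2=\|v\|_2^2+2\langle D_1v_1,D_2v_2\rangle .$$
The last term has modulus at most $2\mu\|v_1\|_1\|v_2\|_1\le\frac\mu2\|v\|_1^2\le\frac{\mu j}2\|v\|_2^2$. □

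*Proof of Theorem 2.2.* Let $x=\Phi^*h$. Order $T^c$ by decreasing $|x_i|$ and cut it into consecutive blocks $T_1,T_2,\dots$ of size $k$, the last possibly shorter. Put
$$u=\|x_{T\cup T_1}\|_2,\quad R=\sum_{j\ge2}\|x_{T_j}\|_2,\quad N=2\varepsilon+e,\quad\beta=\Big(\frac ds\Big)^{\frac1q-\frac12}(\Delta\|h\|_2+\Lambda).$$

*Step 1: Consequence of the restricted isometry.* Since $P\Phi^*=0$, (A.1) gives $\|Mx\|_2=\|\mathring Ah\|_2\le N$. By Lemma B.1,
$$au\le\|Mx_{T\cup T_1}\|_2\le\|Mx\|_2+\sum_{j\ge2}\|Mx_{T_j}\|_2\le N+bR. \tag{B.1}$$

*Step 2: The tail.* For $j\ge1$, each entry on $T_{j+1}$ has modulus at most $k^{-1/q}\|x_{T_j}\|_q$. Hence
$$R\le k^{\frac12-\frac1q}\sum_{j\ge1}\|x_{T_j}\|_q\le k^{\frac12-\frac1q}\|x_{T^c}\|_q .$$
Lemma A.1 with $\eta=0$, the bound $\|x_T\|_q\le s^{1/q-1/2}u$, and Fact 2 with $j=4$ give
$$\|x_{T^c}\|_q^q\le s^{1-\frac q2}\big(u^q+3(\beta/3)^q\big)\le4^{1-q}s^{1-\frac q2}(u+\beta)^q .$$
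Since $\alpha=4^{1/q-1}(s/k)^{1/q-1/2}$, we obtain
$$R\le\alpha(u+\beta). \tag{B.2}$$

*Step 3: The error.* Solving (B.1) and (B.2) yields
$$(a-\alpha b)u\le N+\alpha b\beta,\qquad(a-\alpha b)R\le\alpha N+\alpha a\beta .$$
By the triangle inequality in $\mathbb R^2$,
$$\|h\|_2=\|x\|_2\le\sqrt{u^2+R^2}\le K_1N+K_2\beta,$$
which is (2.3). □

It remains to compare $K_1$ and $K_2$ with the constants of [1]. This is a calculation with scalars only.

*Proof of Corollary 2.2.* Let $\theta=(1-\tilde\delta_{s+k})(1-\mu(s+k)/2)$. Then
$$Z+X\theta=\tfrac12(t_1+1/t_1)\ge1, \tag{B.3}$$
so $0<V_1\le X(\theta-\lambda^2)$. It follows that $\mu(s+k)<2$, $\theta=a^2$ and $\alpha b\le\lambda<a$. Thus Theorem 2.2 applies. Moreover, (B.3) shows that
$$\xi^2\le ZK^2+X(a\xi)^2\qquad\text{whenever }0\le\xi\le K. \tag{B.4}$$

For $\xi=1/(a-\alpha b)$ we have $K_1^2=\xi^2+\alpha^2\xi^2$ and $a\xi=1+\alpha b\xi\le1+\lambda K_1$. By (B.4),
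$$K_1^2\le(Z+Y)K_1^2+2X\lambda K_1+X\le(Z+Y+t_2X\lambda)K_1^2+X(1+\lambda/t_2).$$
Hence $V_1K_1^2\le V_2$.

For $\xi=\alpha b/(a-\alpha b)$ we have $K_2^2=\xi^2+\alpha^2(\xi+1)^2$ and $a\xi=\alpha b(\xi+1)\le\lambda(K_2+1)$. By (B.4),
$$K_2^2\le ZK_2^2+Y(K_2+1)^2\le\big(Z+(1+t_3)Y\big)K_2^2+(1+1/t_3)Y .$$
Hence $V_1K_2^2\le V_3$.

Insert these two bounds in (2.3) and multiply by $\tau_2$:
$$\tau_2\|h\|_2\le\Big(\frac ds\Big)^{\frac12-\frac1q}\sqrt{\frac{V_2}{2V_3}}\,(2\varepsilon+e)+\frac{\Delta\|h\|_2+\Lambda}{\sqrt2}.$$
The stated constants follow from $\Delta/\sqrt2\le\Delta$ and
$$\frac{\Lambda}{\sqrt2}\le\Big(\frac d2\Big)^{\frac12-\frac1q}\sigma+2^{\frac1q-\frac12}\Delta\|f\|_2+\frac{2^{\frac1q-1}(1+\Delta)e}{\nu}.\qquad\square$$

## References

[1] F. Zhang, J. Wang, Y. Wang, J. Huang, and W. Wang, "Perturbations of compressed data separation with redundant tight frames," *IEEE Access*, 2018.

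[2] E. J. Candès, Y. C. Eldar, D. Needell, and P. Randall, "Compressed sensing with coherent and redundant dictionaries," *Appl. Comput. Harmon. Anal.*, vol. 31, no. 1, pp. 59–73, 2011.

[3] A. Aldroubi, X. Chen, and A. M. Powell, "Perturbations of measurement matrices and dictionaries in compressed sensing," *Appl. Comput. Harmon. Anal.*, vol. 33, no. 2, pp. 282–291, 2012.

[4] J. Lin, S. Li, and Y. Shen, "Compressed data separation with redundant dictionaries," *IEEE Trans. Inf. Theory*, vol. 59, no. 7, pp. 4309–4315, 2013.

[5] J. Lin and S. Li, "Restricted $q$-isometry properties adapted to frames for nonconvex $l_q$-analysis," *IEEE Trans. Inf. Theory*, vol. 62, no. 8, pp. 4733–4747, 2016.

[6] E. J. Candès, J. Romberg, and T. Tao, "Stable signal recovery from incomplete and inaccurate measurements," *Commun. Pure Appl. Math.*, vol. 59, pp. 1207–1223, 2006.

[7] R. Chartrand and V. Staneva, "Restricted isometry properties and nonconvex compressive sensing," *Inverse Probl.*, vol. 24, 2008.

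[8] R. Zhang and S. Li, "Optimal D-RIP bounds in compressed sensing," *Acta Math. Sin. (Engl. Ser.)*, vol. 31, no. 5, pp. 755–766, 2015.

[9] J. Huang, J. Wang, F. Zhang, and W. Wang, "New sufficient conditions of signal recovery with tight frames via $l_1$-analysis," arXiv:1710.11124, 2017.

[10] C. A. Baker, "A note on sparsification by frames," arXiv:1308.5249, 2013.
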